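\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\def\S{\mathbf{S}}
\def\G{\mathbf{G}}
\def\V{{\cal V}}
\def\D{{\cal D}}
\def\R{\mathbb{R}}
\def\TV{\mathrm{TV}}
\def\done{\hspace*{\fill}$\Box$\medskip}

\title{\bf Universality of Kernel Backfitting\\ with Three or More Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two predictors, Nadaraya--Watson backfitting converges whenever the bandwidths exceed the gaps in the data (Xia, 2009, \textit{Bernoulli}). Xia conjectured that weak conditions also suffice for general additive models and local polynomials. We show that with three or more predictors the algorithm can imitate any linear system $\dot x=Ax$, up to a time scale. It does so on large random samples from a piecewise constant density that has concurvity and nearly uniform marginals. This holds for local polynomials of every degree, the usual compactly supported kernels, and bandwidths proportional to $h$, where $h\to0$ and $nh^2/\log n\to\infty$. The bandwidth ratios that give convergence or divergence can therefore be prescribed by the signs of arbitrary polynomials. If the number of predictors is part of the input, it is NP-hard to decide whether any ratio gives convergence. Divergence does not require concurvity: it occurs at all these bandwidths for some unbounded joint densities that are bounded away from zero and have nearly uniform marginals. In particular, Xia's theorem does not extend to three predictors.

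\medskip\noindent
\textit{Key words:} additive model; backfitting; concurvity; local polynomial smoothing; universality.
\end{abstract}

\section{Introduction}

Backfitting (Buja, Hastie and Tibshirani, 1989, abbreviated BHT) is the classical way to fit the additive model
\[
E(Y\mid X_1,\dots,X_d)=\alpha+m_1(X_1)+\dots+m_d(X_d).
\]
BHT proved that it converges on every design when the smoother matrices are symmetric with eigenvalues in $[0,1]$. This remains true under concurvity, that is, when nonconstant functions of the individual predictors add up to zero. Kernel smoothers are not symmetric, and the results for them need more. Opsomer and Ruppert (1997) and Opsomer (2000) use conditions that restrict the dependence between the predictors. Lee, Mammen and Park (2010) analyse local constant backfitting for a continuous and positive joint density. Another line of work changes the estimator so that it becomes a projection (Mammen, Linton and Nielsen, 1999; Hiabu, Mammen and Meyer, 2022).

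Xia (2009) found that for $d=2$ the dependence does not matter. A Nadaraya--Watson smoother is the transition matrix of a Markov chain, and backfitting converges as soon as the bandwidths satisfy
\begin{equation}\label{gap}
h_j>\max_i\,(X_{[i+1]j}-X_{[i]j})\qquad\text{for every }j,
\end{equation}
where $X_{[i]j}$ are the order statistics of predictor $j$. For random samples it is then enough that the marginal densities be bounded away from zero on compact intervals. Xia conjectured that convergence under weak conditions extends to any $d$ and to local polynomials.

We determine what replaces the Markov chain when $d\ge3$. For a piecewise constant design density, the long-run behaviour of the algorithm is governed by an explicit matrix (Theorem 1). With three predictors, \emph{every} real matrix occurs, up to a positive factor, even if the marginals must be nearly uniform (Theorem 2). The convergence problem for backfitting thus contains the general problem of linear stability. We also construct divergent designs without concurvity (Theorem 3). Hence the conjecture is false if ``weak conditions'' means Xia's own conditions, even with a positive lower bound on the joint density added.

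The mechanism is as follows. Where a marginal density jumps, a local average leans towards the denser side and fails to preserve the mean. Three predictors can tie the values of the components together by arbitrary integer linear relations, and these turn the small lean into feedback of any sign. The expressive power of three-term relations is familiar elsewhere. Kyng and Zhang (2017) use it to show that slight extensions of Laplacian systems are as hard to solve as general linear systems.

\section{Main results}

Let $(Y_i,X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be a random sample with predictors in $[0,1]^d$ and marginal densities $p_1,\dots,p_d$. Let $\S_j$ be the $n\times n$ local polynomial smoother matrix for predictor $j$, with degree $r\ge0$, kernel $K$ and bandwidth $h_j$. The case $r=0$ is Nadaraya--Watson smoothing. Put $\S_j^*=(\mathbf I_n-\mathbf 1_n\mathbf 1_n^\top/n)\S_j$. One cycle of backfitting performs
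\[
\hat{\mathbf m}_j:=\S_j^*\Big\{\mathbf Y-\sum_{k\ne j}\hat{\mathbf m}_k\Big\},\qquad j=1,\dots,d,
\]
always with the latest values. This is an affine map of $\R^{nd}$. Denote its linear part by $\G_n$, and write $\rho$ for spectral radius. We say that the algorithm \emph{converges} if $\rho(\G_n)<1$ and \emph{diverges} if $\rho(\G_n)>1$. In the second case the iterates are unbounded for almost every starting value. We use two conditions.

\begin{itemize}
\item[(K)] $K$ is a symmetric probability density of bounded variation, positive on $(-1,1)$ and zero outside $[-1,1]$. If $r\ge2$, also $K(1-y)\asymp y^\gamma$ as $y\downarrow0$ for some $\gamma\ge0$.
\item[(H)] $h_j=c_jh$ for a fixed $c\in\Delta=\{c:\ c_j>0,\ \sum_jc_j=1\}$, with $h\to0$ and $nh^2/\log n\to\infty$.
\end{itemize}
These allow the uniform, triangular, Epanechnikov, biweight and tricube kernels, and bandwidths $h_j\propto n^{-1/5}$ with arbitrary constants.

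Cut each axis into finitely many intervals, called cells. A density is a \emph{histogram} if it is constant on products of cells and its marginals are positive. The joint density may vanish on some boxes. Its \emph{concurvity space} $\V$ consists of the tuples $f=(f_1,\dots,f_d)$ of functions constant on cells with $Ef_j(X_j)=0$ and $\sum_jf_j(X_j)=0$ almost surely.

The smoother enters through one function. Take the design density on $\R$ equal to $p$ on $(-\infty,0)$ and $p'$ on $(0,\infty)$. Let $\sigma(x)$ be the population local polynomial fit at $x$, with bandwidth 1, to the indicator of $(0,\infty)$. Put
\[
\varphi(p,p')=p\int_{-1}^0\sigma(x)\,dx .
\]
Define the bilinear forms
\begin{align}
B(v,f)&=\sum_{k\le j}E\{v_j(X_j)f_k(X_k)\},\nonumber\\
Q_j(v,f)&=\sum(f_+-f_-)\{\varphi(p_+,p_-)v_+-\varphi(p_-,p_+)v_-\}.\label{Q}
\end{align}
The second sum runs over the interior cut points of axis $j$, and the subscripts $-$ and $+$ denote the values of $f_j,v_j,p_j$ to the left and right. For $f\in\V$ we have $B(f,f)=\frac12\sum_jEf_j(X_j)^2$. So there is a unique linear map $A(c)$ of $\V$ with
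\begin{equation}\label{A}
B(v,A(c)f)=-\sum_{j=1}^dc_jQ_j(v,f)\qquad\text{for all }v,f\in\V .
\end{equation}

\begin{Theorem}
Suppose that (K) and (H) hold, $d\ge2$, and the design density is a histogram. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $A(c)$, where $q=\dim\V$. There is $\kappa<1$ such that, with probability tending to one, $\G_n$ has exactly $q$ eigenvalues of modulus above $\kappa$. They are
\[
1+h\{\lambda_i+o_p(1)\},\qquad i=1,\dots,q .
\]
Thus, with probability tending to one, the algorithm converges if all $\mathrm{Re}\,\lambda_i<0$ (in particular if $q=0$), and diverges if some $\mathrm{Re}\,\lambda_i>0$.

Moreover, let $f\in\V$ and $t>0$. Two runs on the same data whose starting values differ by $f$ differ after $\lfloor t/h\rfloor$ cycles by $e^{tA(c)}f$, up to an error whose mean absolute value over the sample is $o_p(1)$.
\end{Theorem}

For $0<\epsilon<1$, let $\D_\epsilon$ be the set of densities on $[0,1]^d$ whose marginals all lie between $1-\epsilon$ and $1+\epsilon$.

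\begin{Theorem}
Suppose that (K) holds, $d\ge3$ and $0<\epsilon<1$. Let $A_1,\dots,A_d$ be any real $q\times q$ matrices. There are a number $\delta>0$, a histogram in $\D_\epsilon$ and a basis of its concurvity space in which
\[
A(c)=\delta(c_1A_1+\dots+c_dA_d)\qquad\text{for all }c\in\Delta .
\]
\end{Theorem}

Taking all $A_j$ equal to $A$ gives one design on which backfitting follows $\dot x=\delta Ax$, in the sense of Theorem 1, for all bandwidths satisfying (H).

\begin{Remark}\rm
For $r=0$, neither $d\ge3$ nor $\epsilon>0$ can be dropped.

If $d=2$ and (\ref{gap}) holds, then $\S_2\S_1$ is an irreducible stochastic matrix with positive diagonal. The nonzero eigenvalues of $\G_n$ are those of $\S_2\S_1$ on $\R^n$ modulo constants, so $\rho(\G_n)<1$ by the Perron--Frobenius theorem. This is Xia's theorem. His proof treats the two factors separately and then passes to the spectral radius of their product, a step that is not valid for general matrices. Treating the product directly closes the gap.

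If the marginals are exactly uniform, then $Q=\sum_jc_jQ_j$ is symmetric and positive definite on $\V$, because $\varphi(1,1)>0$. An eigenvector $f$ of $A(c)$ satisfies $\lambda B(\bar f,f)=-Q(\bar f,f)$ with $\mathrm{Re}\,B(\bar f,f)>0$. Hence $\mathrm{Re}\,\lambda<0$, for every $d$.
\end{Remark}

For $d=2$ and $r=0$, all bandwidths satisfying (\ref{gap}) work. For $d\ge3$, the set of bandwidth ratios that work can have essentially any shape.

\begin{Corollary}
Suppose that (K) holds, $d\ge3$ and $0<\epsilon<1$. For any finite family of real polynomials $g_l(c)$ there is a histogram in $\D_\epsilon$ with the following property. Under (H), with probability tending to one, the algorithm converges if all $g_l(c)>0$ and diverges if some $g_l(c)<0$. In particular, given two disjoint compact subsets of $\Delta$, one can have convergence on the first and divergence on the second.
\end{Corollary}

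\begin{Corollary}
Let $r=0$ and let $K$ be uniform. Take as input $d$ and a histogram on $[0,1]^d$, given as a list of boxes with rational corners and probabilities. It is NP-hard to distinguish between the following cases, where (H) is assumed:
\begin{itemize}
\item[(a)] for some $c\in\Delta$, the algorithm converges with probability tending to one;
\item[(b)] for every $c\in\Delta$, it diverges with probability tending to one.
\end{itemize}
\end{Corollary}

Hardness of finding a stable member of a family of matrices is known in control theory (Blondel and Tsitsiklis, 1997). Theorem 2 brings such families into backfitting.

The designs in Theorem 2 have concurvity, which the theorems of BHT and Xia both permit. A joint density bounded away from zero excludes concurvity and identifies the components. It does not restore convergence.

\begin{Theorem}
Suppose that (K) holds, $d\ge3$ and $0<\epsilon<1$. There are $\lambda>1$ and an $L_1$-dense subset of $\D_\epsilon$, consisting of densities bounded away from zero, such that
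\[
P\{\rho(\G_n)>\lambda\}\to1
\]
for each of these densities and all bandwidths satisfying (H).
\end{Theorem}

\begin{Corollary}
In the setting of Theorem 3, fix bandwidths satisfying (H). For all densities in a dense $G_\delta$ subset of $\D_\epsilon$, the probability of convergence and the probability of divergence both have upper limit one as $n\to\infty$.
\end{Corollary}

\begin{Remark}\rm
In all these examples (\ref{gap}) holds with probability tending to one (Xia, 2009, proof of Corollary 1). For $r=0$ the usual starting value does not help: if (\ref{gap}) holds and $\rho(\G_n)>1$, the iterates started from zero are unbounded for Lebesgue almost every $\mathbf Y$.
\end{Remark}

The marginal densities constructed here have jumps, and the joint densities in Theorem 3 are unbounded near one corner. The results therefore do not conflict with convergence for continuous positive densities. We leave open the case $\max_i\mathrm{Re}\,\lambda_i=0$ and bandwidths smaller than (H) allows. We conjecture that universality persists with smooth marginals, on a slower time scale, if singular joint distributions are admitted.

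\section{Proofs}

Theorems 1 and 3 rest on perturbation of spectra (Kato, 1976) and on a comparison of the sample and population algorithms, in the spirit of Anselone (1971). Theorem 2 is an explicit construction from a lattice walk. Throughout, $C$ denotes constants that do not depend on $n$.

Write $P_n$ for the empirical distribution, $u(x)=(1,x,\dots,x^r)^\top$ and $K_h(x)=K(x/h)/h$. Put
\begin{align*}
M_j(x)&=E\big[(uu^\top)\{(X_j-x)/h_j\}\,K_{h_j}(X_j-x)\big],\\
w_j(x,y)&=u(0)^\top M_j(x)^{-1}u\{(y-x)/h_j\}K_{h_j}(y-x),\\
T_{jk}f(x)&=E\{w_j(x,X_j)f(X_k)\}.
\end{align*}
Define $\hat M_j,\hat w_j,\hat T_{jk}$ in the same way under $P_n$. Thus $T_{jj}$ and $\hat T_{jj}$ are the univariate smoothers. The \emph{cycle} of a family $(T_{jk})$ is the map $f\mapsto f'$ given by
\begin{equation}\label{cycle}
f_j'=-\sum_{k<j}T_{jk}f_k'-\sum_{k>j}T_{jk}f_k,\qquad j=1,\dots,d .
\end{equation}
Let $\hat G$ be the cycle of $(\hat T_{jk})$. It uses only the values of $f$ at the sample, and the smoothers reproduce constants. Hence $\hat G$, acting on tuples of functions modulo constants, has the same nonzero eigenvalues as $\G_n$, with the same multiplicities.

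Split $[0,1]$ into $\lceil1/h\rceil$ equal intervals $J_a$, and let $\eta=\{\log n/(nh^2)\}^{1/2}$. For a complex function $f$ with finite total variation $\TV(f)$, put
\[
|f|_h=h\sum_a\sup_{J_a}|f|,\qquad \|f\|=|f|_h+\eta^{1/2}h\,\TV(f).
\]
Note that $\int|f|\le\|f\|$. The norm of a tuple is the sum of the norms of its entries.

\begin{Lemma}
Suppose that (K) and (H) hold and that the marginal densities lie between two positive constants. With probability tending to one, the following hold.
\begin{itemize}
\item[(i)] The functions $w_j(\cdot,y)$, $\hat w_j(\cdot,y)$ and $w_j(x,\cdot)$ vanish for $|x-y|>h$, and have supremum and variation at most $C/h$.
\item[(ii)] For $j\ne k$, $\|T_{jk}\|\le C$ and $\|\hat T_{jk}-T_{jk}\|\le C\eta^{1/2}$.
\item[(iii)] Let $f$ be a step function with a bounded number of jumps and $|f|\le1$. Then $T_{jj}f-f$ and $\hat T_{jj}f-f$ vanish farther than $h$ from the jumps, have norm at most $Ch$, and differ pointwise by at most $C\eta$.
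\end{itemize}
\end{Lemma}

\textbf{Proof of Lemma 1}. Apply Bernstein's inequality to the rectangles with corners on a grid of mesh $1/n$. Since the marginal densities are bounded, any rectangle lies between two of these whose probabilities differ by $O(1/n)$. So, with probability tending to one,
\begin{equation}\label{rect}
|P_n(R)-P(R)|\le C\big[\{P(R)\log n/n\}^{1/2}+\log n/n\big]
\end{equation}
for all rectangles $R$ in any two coordinates. We work on this event. A function on an interval, with supremum plus variation equal to $v$, is a mixture of indicators of subintervals with total absolute weight at most $Cv$.

By (\ref{rect}), intervals of length $O(h)$ have empirical mass $O(h)$, and $\sup_x|\hat M_j-M_j|\le C\eta$. The matrices $M_j(x)$ are uniformly positive definite, since at least half of each window lies in $[0,1]$. Both $M_j$ and $\hat M_j$ have variation $O(1)$ on intervals of length $O(h)$, because $K$ has bounded variation. This gives (i), and also $|\hat w_j-w_j|\le C\eta/h$. Part (iii) follows from these bounds, (\ref{rect}) and the reproduction of constants.

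By (i),
\begin{equation}\label{strong}
|\hat T_{jk}f|_h+h\,\TV(\hat T_{jk}f)\le CP_n|f(X_k)|\le C|f|_h,
\end{equation}
and likewise for $T_{jk}$. Replacing $\hat w_j$ by $w_j$ changes $\hat T_{jk}f$ by at most $C\eta|f|_h$ in $|\cdot|_h$.

Let $v_b$ be the supremum plus the variation of $f$ on $J_b$. Let $\pi_{ab}$ be the probability that $X_j$ is within $h$ of $J_a$ and $X_k\in J_b$. For $x\in J_a$, (\ref{rect}) gives
\[
|(P_n-P)\{w_j(x,X_j)f(X_k)\}|\le\frac Ch\sum_bv_b\big[(\pi_{ab}\log n/n)^{1/2}+\log n/n\big].
\]
Since $\sum_a\pi_{ab}\le Ch$, the Cauchy--Schwarz inequality gives $\sum_a\pi_{ab}^{1/2}\le C$. Multiplying by $h$ and summing over $a$, we obtain
\[
|(\hat T_{jk}-T_{jk})f|_h\le C\eta\{|f|_h+h\,\TV(f)\}\le C\eta^{1/2}\|f\|.
\]
By (\ref{strong}), the variation term in $\|(\hat T_{jk}-T_{jk})f\|$ is at most $C\eta^{1/2}|f|_h$. This proves (ii). \done

\textbf{Proof of Theorem 1}. We work on the event of Lemma 1, and modulo constants with the quotient norm.

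\emph{Step 1: the limiting cycle.} Let $T^0_{jk}f=E\{f(X_k)\mid X_j=\cdot\}$, and let $G_0$ be the cycle of this family. The function $T^0_{jk}f$ is constant on cells, depends only on the cell averages of $f$, and is bounded by $C\int|f|$. Since $T_{jk}=T_{jj}T^0_{jk}$, Lemma 1 shows that $\|\hat T_{jk}-T^0_{jk}\|\to0$. Hence $\|\hat G-G_0\|\to0$.

After one application of $G_0$, all entries are constant on cells. On this finite-dimensional space our norms are equivalent uniformly in $n$. Represent the entries with mean zero and put $F=\sum_jf_j(X_j)$. Update $j$ subtracts $E(F\mid X_j)$ from both $f_j$ and $F$. So a cycle acts on $F$ by a product of orthogonal projections. It preserves the $L_2$ norm of $F$ only if all $E(F\mid X_j)$ vanish, which forces $F=0$. Therefore $F$, and with it the size of the updates, decreases geometrically. It follows that
\begin{equation}\label{geo}
\|G_0^k-\Pi\|\le C\kappa_0^k,\qquad k\ge0,
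\end{equation}
where $\kappa_0<1$ and $\Pi$ is a projection onto $\V$.

Let $v\in\V$. Multiply (\ref{cycle}) for $G_0$ by $v_j$, take expectations and sum over $j$. Since $\sum_jv_j(X_j)=0$,
\[
B(v,G_0f)=-\sum_{k>j}E\{v_j(X_j)f_k(X_k)\}=B(v,f).
\]
Consequently $B(v,\Pi f)=B(v,f)$ for every $f$.

\emph{Step 2: the first-order term.} Let $f\in\V$ and $g=\hat Gf-f$. Almost surely $\sum_jf_j(X_{ij})=0$ for every $i$, so (\ref{cycle}) gives
\[
g_j+\sum_{k<j}\hat T_{jk}g_k=\hat T_{jj}f_j-f_j .
\]
By Lemma 1(iii), $\|g\|=O(h)$. Replacing $\hat T_{jk}$ by $T^0_{jk}$ on the left, and $\hat T_{jj}$ by $T_{jj}$ on the right, therefore costs $o(h)$ in $L_1$.

Consider a cut point. For small $h$, the integral of $(T_{jj}f_j-f_j)p_j$ over the interval of length $h_j$ to its left is $h_j\varphi(p_-,p_+)(f_+-f_-)$. By reflection, the integral to its right is $-h_j\varphi(p_+,p_-)(f_+-f_-)$. Integrating against $v_jp_j$ and summing over $j$, we get
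\[
B(v,g)=-h\sum_jc_jQ_j(v,f)+o(h).
\]
By Step 1 and (\ref{A}), as operators on $\V$,
\begin{equation}\label{first}
\hat G-I=O(h),\qquad \Pi(\hat G-I)=hA(c)+o(h).
\end{equation}

\emph{Step 3: perturbation.} Fix $\kappa\in(\kappa_0,1)$. By (\ref{geo}), the resolvent of $G_0$ is uniformly bounded on $\{|\zeta|\ge\kappa,\ |\zeta-1|\ge(1-\kappa)/2\}$. For large $n$ the same holds for $\hat G$. Let $\hat\Pi$ be the spectral projection of $\hat G$ for the excluded disc about 1. Contour integration gives $\|\hat\Pi-\Pi\|\to0$ and $\|\hat G^k(I-\hat\Pi)\|\le C\kappa^k$.

The restriction $J$ of $\hat\Pi$ to $\V$ is thus an isomorphism onto the range of $\hat\Pi$, and $J^{-1}\hat\Pi=\Pi+o(1)$. Since $\hat G$ commutes with $\hat\Pi$, (\ref{first}) gives
\[
J^{-1}\hat GJ=I+J^{-1}\hat\Pi(\hat G-I)=I+hA(c)+o(h)\qquad\text{on }\V.
\]
This proves the statements about eigenvalues. It also gives $\|\hat G^{\lfloor t/h\rfloor}f-e^{tA(c)}f\|\to0$ for $f\in\V$. The last statement follows, because $P_n|g_j(X_j)|\le C\|g_j\|$ for any $g_j$, and elements of $\V$ have sample means $o_p(1)$. \done

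The construction for Theorem 2 needs a small jump in the density to produce some asymmetry. Put
\[
\theta(s)=\varphi(1+s,1-s)-\varphi(1-s,1+s),\qquad |s|<1 .
\]

\begin{Lemma}
Under (K), $\varphi$ is continuous, and $\theta(s)\ne0$ for arbitrarily small $s>0$.
\end{Lemma}

\textbf{Proof of Lemma 2}. Give the polynomials of degree at most $r$ the inner product $\langle a,b\rangle=\int abK$. For $0\le x<1$, define $R_x$ by $\langle R_xa,b\rangle=\int_x^1abK$. Its eigenvalues $\mu_i(x)$ lie in $(0,\bar\mu]$, where $\bar\mu=\|R_0\|<1$. Let $\psi_i$ be orthonormal eigenvectors and put $\omega_i(x)=\langle1,\psi_i\rangle\psi_i(0)$. These weights are bounded and add up to one.

The fit $\sigma(-x)$ is the value at 0 of the polynomial $\{p(I-R_x)+p'R_x\}^{-1}p'R_x1$. Hence
\[
\varphi(p,p')=pp'\int\frac{\mu\,\nu(d\mu)}{p(1-\mu)+p'\mu},
\qquad \nu(\cdot)=\int_0^1\sum_i\omega_i(x)1\{\mu_i(x)\in\cdot\}\,dx .
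\]
Here $\nu$ is a finite signed measure on $(0,\bar\mu]$. So $\varphi$ is continuous, and
\[
\theta(s)=2(1-s^2)\sum_{k\text{ odd}}s^k\int(2\mu-1)^k\mu\,\nu(d\mu).
\]
Suppose that $\theta$ vanishes for all small $s>0$. Then all these odd moments vanish, so $\mu\,\nu(d\mu)$ is symmetric about $1/2$. As it has no mass above $\bar\mu$, we get $\nu\{(0,t)\}=0$ for all small $t$. We show that this is false.

If $r\le1$, symmetry of $K$ gives $\psi_i(0)=\langle1,\psi_i\rangle$, so $\omega_i\ge0$. All $\mu_i(x)$ tend to 0 as $x\to1$. Hence $\nu\{(0,t)\}>0$.

If $r\ge2$, put $y=1-x$ and write $a(v)=\sum_{i=0}^ra_i(1-v)^i$. By (K) and rescaling,
\[
\langle R_xa,a\rangle\asymp\sum_ia_i^2y^{\gamma+1+2i}\qquad(y\downarrow0),
\]
uniformly in $a$. By the min--max principle, the eigenvalues have orders $y^{\gamma+1+2i}$, $i=0,\dots,r$. The display also shows that the unit eigenvector for the smallest eigenvalue has $a_i\to0$ for $i<r$. Its weight therefore tends to $\int(1-v)^rK(v)dv/\int(1-v)^{2r}K(v)dv>0$. The eigenvalues are bounded below when $y$ is bounded below. So, for small $t$,
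\[
\nu\{(0,t)\}\ge C^{-1}t^{1/(\gamma+2r+1)}-Ct^{1/(\gamma+2r-1)}>0 .
\]
This is the required contradiction. \done

\textbf{Proof of Theorem 2}. We first choose the probabilities of the boxes, which determine $\V$ and $B$. We then choose the lengths of the cells, which determine the $Q_j$.

\emph{Step 1: the boxes.} Let $e_1,\dots,e_q$ be the unit vectors of $\mathbb Z^q$, and let $N$ be an integer to be chosen. Concatenate the closed walks
\begin{align}
&0,\ e_i,\ e_i+e_k,\ e_i,\ 0 &&(i\ne k),\label{loop}\\
&0,\ e_k,\ 2e_k,\dots,Ne_k,\ (N-1)e_k,\dots,0 &&(1\le k\le q),\label{ray}
\end{align}
and the negatives of all of them. This gives one walk from 0 to 0 with unit steps.

On each axis, place first a \emph{base cell} with label 0. Then, for each successive position of the walk, place three cells labelled by that position. Call a product of $d$ cells admissible if their labels add up to zero and at most three of them are not base cells. Give all admissible boxes equal probability, and the other boxes probability zero. The set of labels is symmetric, so every cell has positive probability. The three cells of one position have equal probabilities.

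Let $Z_j$ be the label of the cell containing $X_j$. The $Z_j$ are exchangeable and add up to zero. Hence $EZ_j=0$ and
\[
EZ_jZ_k^\top=-\Omega/(d-1)\quad(j\ne k),\qquad\text{where }\Omega=EZ_1Z_1^\top.
\]
The matrix $\Omega$ is positive definite, since each $e_i$ is a label.

We claim that $\V$ consists exactly of the tuples $f_j(X_j)=x^\top Z_j$, $x\in\R^q$. These tuples clearly belong to $\V$. Conversely, take $f\in\V$ and subtract from each $f_j$ its value on the base cell. The sum still vanishes on admissible boxes, since the product of the base cells is admissible. If $j\ne k$ and the cells $a,b$ have opposite labels, then $f_j(a)=-f_k(b)$. As $d\ge3$, all $f_j$ are therefore one and the same odd function $F$ of the label. For a step $z\to z+e$ of the walk, a box with labels $z,e,-z-e$ gives $F(z+e)=F(z)+F(e)$. Following the walk shows that $F$ is linear. Linear functions of the label have mean zero, so the subtracted constants were zero. This proves the claim.

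In these coordinates, the matrix of $B$ is
\[
d\Omega-\binom d2\frac{\Omega}{d-1}=\frac d2\,\Omega .
\]
By (\ref{A}), it remains to arrange that the matrix of $Q_j$ is
\begin{equation}\label{target}
Q_j=-\tfrac12 d\,\delta\,\Omega A_j .
\end{equation}

\emph{Step 2: the lengths.} Fix an axis $j$. Assigning a marginal density to a cell determines its length, namely its probability divided by that density. Attach a number $s\in[-s_0,s_0]$ to each step of the walk. Give density $1-s$ to the cell just before that step and $1+s$ to the cell just after it. Give density 1 to the base cell, to the cell next to it, and to the last cell.

Finally, choose the density of each middle cell so that the three cells of its position have total length equal to their total probability. If its neighbours have densities $p$ and $p'$, this density is $(3-1/p-1/p')^{-1}$. The lengths now add up to one. By Lemma 2 we can fix $s_0>0$ so small that all densities lie in $[1-\epsilon,1+\epsilon]$, and with $\theta_0=|\theta(s_0)|>0$.

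Cut points between equal labels contribute nothing to (\ref{Q}). A step $z\to z+e$ with parameter $s$ contributes the matrix
\[
\theta(s)\,ze^\top+\varphi(1+s,1-s)\,ee^\top .
\]
Give the step $e_i\to e_i+e_k$ in (\ref{loop}) the parameter $s_{ik}$. Give the $N$ outward steps in (\ref{ray}) the common parameter $s_{kk}$. Give all other steps the parameter 0, and note that $\theta(0)=0$. Then
\begin{equation}\label{entries}
(Q_j)_{ik}=\theta(s_{ik})\quad(i\ne k),\qquad
(Q_j)_{kk}=\binom N2\theta(s_{kk})+b_k .
\end{equation}
Here $b_k$ is continuous in the parameters, and $|b_k|\le C(N+q)$ with $C$ independent of $N$ and $q$.

Choose $N$ so that $\binom N2\theta_0\ge1+C(N+q)$. This fixes $\Omega$. Choose $\delta$ so small that, for all $j$, the entries on the right of (\ref{target}) have modulus at most $\min(\theta_0,1)$. Since $\theta$ is odd and continuous, the intermediate value theorem gives values $s_{ik}$ that match the off-diagonal entries. With these fixed, it gives values $s_{kk}$ that match the diagonal entries, since $s_{kk}$ affects only the entry $(k,k)$. Doing this on each axis proves (\ref{target}). \done

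\textbf{Proof of Corollary 1}. By taking direct sums, it suffices to treat one polynomial $g$. Choose $a>0$ with $1-ag>0$ on the closure of $\Delta$. Since $\sum_jc_j=1$, the function $1-ag$ agrees on $\Delta$ with a homogeneous polynomial of some degree $k\ge2$.

Such a polynomial is a product $N_1(c)\cdots N_k(c)$ of matrices linear in $c$, where $N_1$ is a row and $N_k$ is a column. Indeed, it is a linear function of the $k$-fold tensor power of $c$, and tensoring with $c$ is multiplication by a matrix linear in $c$. Let $N(c)$ be the block cyclic matrix with these blocks. Then
\[
\det\{I-\zeta N(c)\}=1-\zeta^k\{1-ag(c)\},
\]
so its nonzero eigenvalues are the $k$th roots of $1-ag(c)$. The matrix $N(c)-(\sum_jc_j)I$ is linear in $c$. On $\Delta$, the largest real part of its eigenvalues is
\begin{equation}\label{abscissa}
\{1-ag(c)\}^{1/k}-1,
\end{equation}
which has the sign of $-g(c)$. Now apply Theorems 2 and 1. The last assertion follows because, by the Weierstrass theorem, two disjoint compact sets are separated by the sign of a polynomial. \done

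\textbf{Proof of Corollary 2}. We reduce from the problem of deciding whether a graph on $d\ge3$ vertices has a clique of size $l$, where $2\le l\le d$ (Karp, 1972). Let $H$ be the adjacency matrix and $\omega$ the clique number. Motzkin and Straus (1965) proved that the maximum of $c^\top Hc$ on the closure of $\Delta$ is $1-1/\omega$.

Let $g(c)=c^\top Hc-b$, where $b$ is the midpoint of $1-1/(l-1)$ and $1-1/l$. Then $|g|\le1$ on $\Delta$. If $\omega\ge l$, then $g>1/(2d^2)$ somewhere in $\Delta$. Otherwise $g<-1/(2d^2)$ throughout $\Delta$. Use the preceding proof with $a=1/2$ and $k=2$, so that $q=d+1$. In the two cases, (\ref{abscissa}) is respectively below $-1/(10d^2)$ somewhere and above $1/(10d^2)$ everywhere.

For the uniform kernel and $r=0$,
\[
\varphi(1-s,1+s)=\frac{1-s^2}2\int_0^1\frac{1-x}{1-sx}\,dx
=\frac{1-s^2}{2}\sum_{i\ge0}\frac{s^i}{(i+1)(i+2)} .
\]
In the proof of Theorem 2 we may thus take $s_0=1/10$ and $N=O(q)$. The number of admissible boxes is polynomial in $d$. The matrix $\Omega$ is rational, $\delta$ can be taken rational, and $\|\Omega\|$, $\|\Omega^{-1}\|$ and $1/\delta$ are polynomially bounded.

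The entries (\ref{entries}) have polynomially bounded Lipschitz constants in the parameters, and the series evaluates them to $L$ bits in polynomial time. So bisection finds rational parameters for which $A(c)/\delta$ is within $2^{-L}$ of its target, uniformly in $c$, in time polynomial in $d$ and $L$.

For $q\times q$ matrices $M$ and $M'$, each eigenvalue of either lies within $(\|M\|+\|M'\|)^{1-1/q}\|M-M'\|^{1/q}$ of an eigenvalue of the other (Elsner, 1985). A value of $L$ polynomial in $d$ therefore preserves the signs found above. By Theorem 1, case (a) holds if $\omega\ge l$, and case (b) holds otherwise. \done

\textbf{Proof of Theorem 3}. We place a copy of an unstable design at every dyadic scale. In this proof constants are not factored out. On tuples of constants $\hat G$ acts as a projection, so any eigenvalue of $\hat G$ of modulus above one is still an eigenvalue of $\G_n$.

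\emph{Step 1: one unstable block.} Let $P^\circ$ be the design constructed for Theorem 2 with $q=1$ and all $A_j=1$. Write $p_j^\circ$ for its marginals and $T^\circ_{jk}$ for its conditional expectation operators. Its concurvity space is spanned by the tuple $z$ of label functions, which vanish on the first and last cells.

For $0\le\beta<1$, put $p_j^\beta=\beta+(1-\beta)p_j^\circ$ on $[0,1]$ and $p_j^\beta=1$ elsewhere. Given a function $f$ constant on cells, form
\begin{equation}\label{block}
(1-\beta)(p_j^\circ/p_j^\beta)\,T^\circ_{jk}f
\end{equation}
and extend it by zero. Apply the population smoother with design density $p_j^\beta$ and bandwidth $tc_j$, and average over each cell. Let $\Gamma(tc,\beta)$ be the cycle of these operations. We keep $t$ below $1/4$ and below half the length of the shortest cell. As in Step 2 of the proof of Theorem 1, smoothing and averaging is then given by the identity plus $tc_j$ times a matrix expressed through $\varphi$. So $\Gamma$ is a polynomial in $tc$, with coefficients continuous in $\beta$.

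Steps 1--3 of the proof of Theorem 1 apply to the finite matrix $\Gamma(tc,0)$ as $t\to0$, uniformly in $c$, with two changes. The space $\V$ is replaced by the space $\V^+$ spanned by $z$ and the tuples of constants with sum zero. The sums (\ref{Q}) also include the endpoints 0 and 1. Let $A^+(c)$ be the resulting map of $\V^+$.

For $v=z$ the endpoint terms vanish. Moreover, $B(z,f)=Q_j(z,f)=0$ when $f$ is a tuple of constants. Hence $B(z,A^+(c)f)=\delta B(z,f)$ for all $f\in\V^+$, and $\delta$ is an eigenvalue of $A^+(c)$. So there is $t_0>0$ such that $\rho\{\Gamma(tc,0)\}\ge1+\delta t/2$ for all $t\le t_0$ and $c\in\Delta$. Also $\rho\{\Gamma(0,0)\}=1$.

Fix $1<\lambda_0<\lambda<\lambda'<\lambda''<1+\delta t_0/4$. By continuity, for all sufficiently small $\beta$,
\begin{equation}\label{radii}
\rho\{\Gamma(0,\beta)\}<\lambda_0,\qquad
\rho\{\Gamma(tc,\beta)\}\ge\lambda''\quad(t_0/2\le t\le t_0,\ c\in\Delta).
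\end{equation}

\emph{Step 2: the design.} Take any histogram in $\D_\epsilon$ and $0<\tau<1$. Let $P'$ be the affine image of the histogram on $[\tau,1]^d$. For $m\ge1$, put $\ell_m=\tau2^{-m-1}$ and $I_m=(2\ell_m,3\ell_m)$, and let $P^\circ_m$ be the affine image of $P^\circ$ on $I_m^d$. The set $W=[0,\tau]\setminus\bigcup_mI_m$ has length $\tau/2$. With $\beta>0$ satisfying (\ref{radii}), define
\begin{equation}\label{design}
P=(1-\beta)\Big\{\sum_{m\ge1}\ell_mP^\circ_m+\frac\tau2\,\mathrm{Unif}(W^d)+(1-\tau)P'\Big\}+\beta\,\mathrm{Unif}([0,1]^d).
\end{equation}
Its density is at least $\beta$ and belongs to $\D_\epsilon$. Its marginal densities equal 1 on $W$, and are copies of $p_j^\beta$ on each $I_m$. As $\tau,\beta\to0$, it tends in $L_1$ to the chosen histogram. Averaging over fine grids shows that histograms are dense in $\D_\epsilon$, so the densities (\ref{design}) are dense too.

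Fix one of them, and fix bandwidths satisfying (H). We work on the event of Lemma 1. Split the expectation defining $T_{jk}$ according to (\ref{design}):
\[
T_{jk}=\sum_mT^{(m)}_{jk}+R_{jk},
\]
where $T^{(m)}_{jk}$ comes from $P^\circ_m$. The rest of (\ref{design}) is a finite mixture of product measures with bounded densities. Hence $R_{jk}$ has bounded rank, and $\sup|R_{jk}f|\le C\int|f|$. Also $T^{(m)}_{jk}f=T_{jj}g_m$, where $g_m$ is the function (\ref{block}) transferred to $I_m$. It depends only on the cell averages of $f$ in $I_m$, and
\begin{equation}\label{gm}
\sup|g_m|\le C\ell_m^{-1}\int_{I_m}|f| .
\end{equation}

\emph{Step 3: growth over a fixed number of cycles.} For small $h$, choose $m$ with $t=h/\ell_m\in(t_0/2,t_0]$. Let $f$ be an eigenvector of $\Gamma(tc,\beta)$, of supremum norm one, whose eigenvalue $\mu$ has $|\mu|\ge\lambda''$. Transfer $f$ to $I_m$ and extend it by zero. Then $\|f\|\le Ch$.

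Let $G$ be the cycle of $(T_{jk})$, and fix a number $l$ of cycles. The operators $T_{jk}$ and $R_{jk}$ are bounded both in $L_1$ and in the supremum norm. So deleting all $R_{jk}$ changes $G^lf$ by $O(h)$ in the supremum norm. After the deletion, all iterates are supported within $h$ of $I_m$, and this neighbourhood meets no other $I_{m'}$. Their cell averages in $I_m$ then evolve exactly by $\Gamma(tc,\beta)$.

Thus the cell averages of $G^lf$ in $I_m$ are $\mu^lf+O(h)$. These cells have lengths of order $h$, and $\|\hat G-G\|\to0$ by Lemma 1. Therefore, for each fixed $l$,
\begin{equation}\label{lower}
\|\hat G^l\|\ge C^{-1}(\lambda'')^l-o(1),
\end{equation}
with $C$ independent of $l$.

\emph{Step 4: the growth is not transient.} Let $L$ be a large constant. We divide the blocks into three groups.
\begin{itemize}
\item For $\ell_m\ge Lh$, replace $T^{(m)}_{jk}f$ by $g_m$. By Lemma 1(iii) and (\ref{gm}), the total error has norm at most $C\sum(h/\ell_m)\int_{I_m}|f|\le C\|f\|/L$.
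\item The blocks with $\ell_m<h/L$ lie in the first interval $J_1$ and have total mass at most $2h/L$. By Lemma 1(i), they contribute an operator of norm at most $C/L$.
\item There are $O(\log L)$ remaining blocks, and each contributes an operator of bounded rank.
\end{itemize}
Let $G_\infty$ be the cycle of the operators $f\mapsto\sum_{\ell_m\ge Lh}g_m$. It acts on the cell averages in each of these blocks by $\Gamma(0,\beta)$. By (\ref{radii}), $\|G_\infty^l\|\le C\lambda_0^l$ for all $l$, with $C$ independent of $L$. A cycle is a polynomial in its operators. So Lemma 1(ii) and the three estimates give
\[
\hat G=G_\infty+H+F,\qquad \|H\|\le C/L+o(1),
\]
where $F$ has norm and rank bounded independently of $n$. Fix $L$ so large that, for large $n$, the resolvent $R(\zeta)=(\zeta-G_\infty-H)^{-1}$ is uniformly bounded on $|\zeta|\ge\lambda$.

Suppose that $\rho(\hat G)\le\lambda$. Let $D(\zeta)$ be the determinant of $I-FR(\zeta)$ on the range of $F$. Since
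\[
\zeta-\hat G=\{I-FR(\zeta)\}R(\zeta)^{-1},
\]
the function $D$ is holomorphic and has no zeros in $|\zeta|>\lambda$. Also $|D|\le C$ there, and $D(\infty)=1$. Harnack's inequality for $\log(C/|D|)$ bounds $|D|$ away from zero on $|\zeta|=\lambda'$, independently of $n$.

The range of $F$ has bounded dimension. By the Cayley--Hamilton theorem, $(I-FR)^{-1}$ is therefore uniformly bounded on that range for $|\zeta|=\lambda'$. The identity $(I-FR)^{-1}=I+(I-FR)^{-1}FR$ extends the bound to the whole space. Hence $(\zeta-\hat G)^{-1}$ is uniformly bounded on this circle, and Cauchy's formula gives
\[
\|\hat G^l\|\le C(\lambda')^l\qquad\text{for all }l,
\]
with $C$ independent of $l$ and $n$. As $\lambda'<\lambda''$, this contradicts (\ref{lower}) for a large fixed $l$ and all large $n$. Thus $\rho(\hat G)>\lambda$ on the event of Lemma 1, once $n$ is large. \done

\textbf{Proof of Corollary 3}. The set $\D_\epsilon$ is complete in $L_1$, and the probability of any event concerning $n$ observations is continuous on it. So, for each $l$, the densities with $P\{\rho(\G_n)>1\}>1-1/l$ for some $n\ge l$ form an open set. This set is dense by Theorem 3. The corresponding open set for convergence contains all strictly positive histograms in $\D_\epsilon$, by Theorem 1 with $q=0$. It is therefore dense too. Baire's theorem completes the proof. \done

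\textbf{Proof of Remark 2}. Write a cycle as $(I+\mathbf L)\hat{\mathbf m}^{new}=\S\mathbf Y-\mathbf U\hat{\mathbf m}^{old}$. Here $\S$ stacks the $\S_j^*$. The matrices $\mathbf L$ and $\mathbf U$ have the block $\S_j^*$ in position $(j,k)$ for $k<j$ and $k>j$ respectively, and zeros elsewhere.

Let $w\ne0$ satisfy $w\G_n=\mu w$ with $|\mu|>1$. Put $(u_1,\dots,u_d)=w(I+\mathbf L)^{-1}$ and $a_j=u_j\S_j^*$. After $l$ cycles from zero,
\[
w\hat{\mathbf m}=\frac{\mu^l-1}{\mu-1}\sum_ja_j\mathbf Y .
\]
It suffices to show that $\sum_ja_j\ne0$. The eigenvalue equation reads
\[
\mu u_k=-\sum_{j<k}a_j-\mu\sum_{j>k}a_j .
\]
Suppose that $\sum_ja_j=0$. If $a_j=0$ for all $j<k$, this equation gives $u_k=a_k=u_k\S_k^*$. By (\ref{gap}), $\S_k$ is an irreducible stochastic matrix, so 1 is not an eigenvalue of $\S_k^*$. Hence $u_k=a_k=0$. By induction $w=0$, a contradiction. \done

\section*{References}

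\begin{description}
\item Anselone, P. M. (1971). \textit{Collectively Compact Operator Approximation Theory and Applications to Integral Equations}. Prentice-Hall, Englewood Cliffs.

\item Blondel, V. and Tsitsiklis, J. N. (1997). NP-hardness of some linear control design problems. \textit{SIAM J. Control Optim.} \textbf{35} 2118--2127.

\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models (with discussion). \textit{Ann. Statist.} \textbf{17} 453--555.

\item Elsner, L. (1985). An optimal bound for the spectral variation of two matrices. \textit{Linear Algebra Appl.} \textbf{71} 77--80.

\item Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

\item Karp, R. M. (1972). Reducibility among combinatorial problems. In \textit{Complexity of Computer Computations} 85--103. Plenum, New York.

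\item Kato, T. (1976). \textit{Perturbation Theory for Linear Operators}, 2nd ed. Springer, Berlin.

\item Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. In \textit{Proc. 58th IEEE Symposium on Foundations of Computer Science} 684--695.

\item Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. \textit{Ann. Statist.} \textbf{38} 2857--2883.

\item Mammen, E., Linton, O. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \textit{Ann. Statist.} \textbf{27} 1443--1490.

\item Motzkin, T. S. and Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \textit{Canad. J. Math.} \textbf{17} 533--540.

\item Opsomer, J. D. (2000). Asymptotic properties of backfitting estimators. \textit{J. Multivariate Anal.} \textbf{73} 166--179.

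\item Opsomer, J. D. and Ruppert, D. (1997). Fitting a bivariate additive model by local polynomial regression. \textit{Ann. Statist.} \textbf{25} 186--211.

\item Xia, Y. (2009). A note on the backfitting estimation of additive models. \textit{Bernoulli} \textbf{15} 1148--1153.
\end{description}

\end{document}
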